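# Is independence enough? Identifying causal graphs from independently drawn smooth mechanisms with rigid priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when one observational distribution reveals the causal graph if the mechanisms are drawn independently of each other. All variables are observed and take values in $[0,1]$, and all mechanisms are positive $C^2$ densities. Their priors may be infinite-dimensional or singular. For two variables, we characterize the causal priors that can be confused with an anticausal prior with independent mechanisms. If the law of the effect responds to the law of the cause, confusion requires each of the two mechanism priors to overlap with infinitely many linearly independent reweightings of itself. We call a prior *rigid* if it does not. A single rigid prior then identifies the direction almost surely against every such competitor, without any functional form such as additive noise. The result extends to DAGs whose priors are responsive and rigid. Dirichlet process mixtures satisfy both conditions, whereas some Gaussian process priors provably fail to identify the direction. The proof rests on a dimension-free inequality between four mutual informations.

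## 1 Introduction and Related Work

Every joint density factorizes in both directions, so telling cause from effect requires an assumption. The usual choice is a functional restriction, such as linearity with non-Gaussian noise [21], additive noise [12, 18] or a post-nonlinear model [22]. Identifiability then holds unless the law of the cause is tuned to the mechanism. Tuning is ruled out by appealing to the independence of causal mechanisms [13, 14].

Schur, Saengkyongam and Peters [19] make this argument systematic. They work with *modular* classes, in which the mechanisms are chosen separately. If such a class is finite-dimensional and analytic and contains identifiability witnesses, then almost no member has a backward additive-noise model for the target. They suggest that this scheme could lead to further identifiable classes. We ask what remains when additivity, analyticity, finite dimension and the witness are all removed, and only the separate random choice of the mechanisms is kept.

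Some exceptions must remain. Dirichlet priors on tables and normal-Wishart priors on Gaussian laws make the mechanisms independent in both directions [8, 9]. Zhang, Zhang and Schölkopf [23] propose orienting an edge by checking in which direction this independence holds, and work out a parametric example. Guo et al. [11] use it with data from many environments and a faithfulness assumption. Closest to our work, Dhir, Power and van der Wilk [4] compare Bayesian causal models with independent priors. They show that two such models have identical marginal likelihoods only if independence survives reversal. Unequal marginal likelihoods can still leave a positive probability of error with infinite data. We study when that probability is zero.

**Contributions.** All results concern fully observed variables on $[0,1]$ with positive $C^2$ densities.

1. We prove an information inequality that links the two factorizations of a random density (Theorem 3.1). It yields a characterization of the priors that are independent, up to absolute continuity, in both directions (Theorem 3.2).
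2. If effects respond to their causes, one rigid prior identifies the direction of a pair (Theorem 3.4), and rigid priors at all nodes identify a DAG (Theorem 3.5). The competing prior only needs independent mechanisms and, for DAGs, no redundant edges.
3. We verify the assumptions for Dirichlet process mixtures, show that neither can be dropped, and deduce posterior consistency for the graph (Sections 3.1 and 4).

These results do not contain those of [19], which allow hidden variables and exclude an entire class of backward models. Without a functional restriction a backward model always exists, so we compare priors instead.

## 2 SCMs with Independently Drawn Mechanisms

**Setting 1 (Modular priors).** Let $G$ be a DAG on variables $V_1,\dots,V_d$ with values in $[0,1]$. A *mechanism* for $V_j$ is a conditional density $k_j(v_j\mid v_{\mathrm{PA}(j)})$ that is positive and $C^2$ on the closed cube. A *modular prior* on $G$ is the law $\Pi$ of $p=\prod_jk_j$ for independent random mechanisms $k_1,\dots,k_d$. It is *minimal* if, almost surely, each mechanism depends on each of its parents. Function spaces carry the Borel $\sigma$-field of the $C^2$ norm.

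One can tell without error from $p$ whether it was drawn from $\Pi$ or $\Pi'$ exactly when the two priors are mutually singular, written $\Pi\perp\Pi'$. A *part* of a probability measure is a probability measure that is absolutely continuous with respect to it. Thus $\Pi\not\perp\Pi'$ if and only if they have a common part.

Passing to a part destroys independence but preserves a weaker property. Call random elements *quasi-independent* if their joint law is a part of some product of probability measures. Equivalently, it is a part of the product of its own marginals. The property passes to parts and to countable mixtures, and it follows from finite mutual information.

**Coordinates for a pair.** Write $f^\circ=f-\int_0^1f$ and $E=\{f\in C^2[0,1]:\int f=0\}$. A positive $C^2$ density of $(X,Y)$ has a unique expansion
$$\log p(x,y)=\text{const}+a(x)+b(y)+c(x,y),$$
where $a,b\in E$ and $c$ integrates to zero in each argument. This is a version of the odds ratio parameterization [3]. We call $a,b$ the *potentials* and $c$ the *interaction*. Let $A=(\log p_X)^\circ$ and $B=(\log p_Y)^\circ$. Then
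$$A=a+h(b),\qquad B=b+g(a), \tag{1}$$
where, suppressing the dependence on $c$,
$$h(b)=\Big(\log\int e^{b(y)+c(\cdot,y)}dy\Big)^\circ,\qquad g(a)=\Big(\log\int e^{a(x)+c(x,\cdot)}dx\Big)^\circ .$$

The conditional $p(y\mid x)$ corresponds bijectively to $(b,c)$, and $p(x\mid y)$ to $(a,c)$. A prior is therefore modular on $X\to Y$ if and only if $A$ is independent of $(b,c)$. It is modular on $Y\to X$ if and only if $B$ is independent of $(a,c)$.

For a law $\lambda$ on $E$, let $\lambda\oplus u$ be its translate by $u\in E$.

**Definition 2.1 (Rigidity).** Call $u\in E$ an *admissible shift* of $\lambda$ if $\lambda\oplus u\not\perp\lambda$. A random density $q$ on $[0,1]$ is *rigid* if the admissible shifts of the law of $(\log q)^\circ$ span a finite-dimensional space.

Translation by $u$ reweights $q$ by $e^u$. Rigidity says that, outside a finite-dimensional space of $u$, such a reweighting can be detected from a single draw of $q$. Every prior on a finite-dimensional exponential family is rigid. So are the infinite-dimensional mixture priors of Section 3.1.

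## 3 Identifiability

For fixed $c$, each of the pairs $(a,b)$, $(A,b)$, $(a,B)$ and $(A,B)$ determines $p$. The middle two are the causal and anticausal factorizations. Our first result relates their mutual informations to those of the other two.

**Theorem 3.1 (Information balance).** *Fix a $C^2$ interaction $c$ and $M<\infty$. There is $C=C(c,M)<\infty$ such that, for every law of $(a,b)$ on $E^2$ with $\|a'\|_\infty,\|b'\|_\infty\le M$,*
$$I(A;b)+I(a;B)-C\;\le\; I(a;b)+I(A;B)\;\le\; I(A;b)+I(a;B)+C .$$
*The mutual informations may be infinite.*

For motivation, consider a finite table with a smooth prior. Expanding in differential entropies shows that the two sums differ by the expected log-Jacobian of $(a,b)\mapsto(A,B)$. A general prior has neither a density nor a dimension. The proof, in Appendix A.1, replaces differential entropy by the information that passes through a Gaussian channel.

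**Theorem 3.2 (Reversible priors).** *For a random positive $C^2$ density on $[0,1]^2$, the following are equivalent.*

*(i) $A$ is quasi-independent of $(b,c)$, and $B$ is quasi-independent of $(a,c)$.*

*(ii) $A$, $B$ and $c$ are jointly quasi-independent, and $a$ and $b$ are quasi-independent given $c$, for almost every $c$.*

*In particular, a modular prior on $X\to Y$ is singular to every modular prior on $Y\to X$ if and only if none of its parts satisfies (ii).*

Under (i), both $a$ and $a+h(b)$ are thus quasi-independent of $b$ given $c$. If $h(b)$ varies, the law of $a$ must tolerate the resulting shifts. The next lemma shows that these cannot be confined to finitely many directions.

**Lemma 3.3 (Infinitely many shifts).** *Let $m$ be a law of $p$ that satisfies (i). Suppose that $g(a)$ has no atoms given $c$, for almost every $c$. Then there are a part $m'$ of $m$ and linearly independent $u_n\to0$ in $E$ such that the image of $m'$ under $(a,b,c)\mapsto(a+u_n,b,c)$ converges to $m'$ in total variation. The same holds with $b$ in place of $a$, for a possibly different part and sequence.*

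The condition on atoms follows from an assumption that plays the role of faithfulness.

**Assumption 1 (Effects respond to causes).** Let $X\to Y$ be any edge of $G$. Let $S\supseteq\mathrm{PA}(Y)\setminus\{X\}$ be any set of non-descendants of $Y$ containing neither $X$ nor $Y$, and let $z$ be any value of $S$. Given $k_Y$, the law of the random density $p(y\mid S=z)$ almost surely has no atoms.

For two variables, this says that redrawing the law of the cause almost surely changes the law of the effect. Taking $S=\mathrm{PA}(Y)\setminus\{X\}$ shows that Assumption 1 implies minimality.

**Theorem 3.4 (Identifiability of the direction).** *Assume Setting 1 and Assumption 1 for the graph $X\to Y$. Suppose that $p_X$ is rigid, or that $k_Y(\cdot\mid x)$ is rigid for at least one $x$. Then $\Pi\perp\Pi'$ for every modular prior $\Pi'$ on $Y\to X$.*

*Proof.* Let $m$ be a common part of $\Pi$ and $\Pi'$. It satisfies (i). Its conditional laws given $(b,c)$ are parts of those of $\Pi$. By Assumption 1, $g(a)=B-b$ therefore has no atoms given $(b,c)$, and hence none given $c$. So Lemma 3.3 applies.

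Adding $u_n$ to $a$ adds $u_n$ to $A$. For large $n$, $u_n$ is thus an admissible shift of a part of the prior of $A$, and hence of that prior. So $p_X$ is not rigid. Likewise, adding a function to $b$ adds it to $(\log k_Y(\cdot\mid x))^\circ=b+c(x,\cdot)$. So no $k_Y(\cdot\mid x)$ is rigid, a contradiction. ∎

Rigidity is needed at only one of the two variables, whether it is the cause or the effect. The competitor may be designed with full knowledge of $\Pi$. A countable mixture of modular priors is a part of a modular prior, so any countable list of competitors is excluded simultaneously.

**Theorem 3.5 (Identifiability of the graph).** *Assume Setting 1 and Assumption 1. Suppose that $k_j(\cdot\mid w)$ is rigid for every node $j$ and every value $w$ of its parents. Then $\Pi\perp\Pi'$ for every DAG $G'\ne G$ on the same variables and every minimal modular prior $\Pi'$ on $G'$.*

### 3.1 Validity of the assumptions

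Consider dependent Dirichlet process mixtures [16, 17], restricted to $[0,1]$:
$$k(y\mid w)\;\propto\;\sum_{i\ge1}\pi_i\exp\Big(-\frac{(y-m_i(w))^2}{2\sigma^2}\Big). \tag{2}$$
The weights are $\pi_i=\eta_i\prod_{l<i}(1-\eta_l)$, with i.i.d. $\eta_i\sim\mathrm{Beta}(1,\vartheta)$ [20]. The $m_i$ are i.i.d. centered Gaussian random functions with full support in $C^2$, and $\sigma>0$ has any law. All of these are independent. For a root node the $m_i$ are Gaussian numbers.

**Proposition 3.6 (Dirichlet process mixtures).** *Assume Setting 1.*

*(a) For every $w$, the density (2) is rigid.*

*(b) If every mechanism is drawn as in (2), then Assumption 1 holds.*

*(c) For the graph $X\to Y$, Assumption 1 holds if $p_X$ is drawn as in (2) and $k_Y$ almost surely depends on $x$.*

By (a) and (b), Theorem 3.5 applies to these priors on every DAG. By (a) and (c), a cause drawn from a Dirichlet process mixture is identified for *every* prior on mechanisms that depend on the cause.

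**Proposition 3.7 (Gaussian process priors can fail).** *Let $\gamma$ be a centered Gaussian measure on $E$ whose Cameron–Martin space contains $E\cap C^\infty$. Let $\rho$ be any law on nonzero $C^\infty$ interactions. Define $\Pi$ by $(A,b,c)\sim\gamma\otimes\gamma\otimes\rho$, and $\Pi'$ by $(a,B,c)\sim\gamma\otimes\gamma\otimes\rho$. These are modular priors on $X\to Y$ and $Y\to X$. Both satisfy Assumption 1, and they are mutually absolutely continuous.*

For example, $\gamma$ can be the law of $f^\circ$, where $f$ is twice integrated Brownian motion plus a quadratic with independent Gaussian coefficients. Rigidity therefore cannot be omitted from Theorem 3.4.

Assumption 1 cannot be omitted either. Let $p(x,y)=1+\theta(2x-1)(2y-1)$ with random $\theta\in(-1,1)$. Both marginals are fixed, so they are rigid and the prior is modular in both directions. The domain also matters: normal-Wishart priors [9] are a counterexample on $\mathbb R^2$.

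## 4 Consistency

Give each DAG $G$ a positive prior probability and a modular prior $\Pi_G$. Draw $G$, then $p\sim\Pi_G$, and then an i.i.d. sample from $p$.

**Corollary 4.1.** *If every $\Pi_G$ satisfies the assumptions of Theorem 3.5, the posterior probability of the true DAG tends to one almost surely. This holds in particular when all mechanisms are drawn as in (2).*

*Proof.* We use Doob's argument [5]. The finitely many $\Pi_G$ are pairwise singular, so $G$ is almost surely a measurable function of $p$. By the law of large numbers, $p$ is almost surely a measurable function of the infinite sample. Martingale convergence gives the claim. ∎

The parent set of every target is then recovered as well. For the priors of Proposition 3.7, in contrast, the error probability of every procedure stays bounded away from zero.

## 5 Discussion and Future Work

In our setting, independent choice of mechanisms identifies the causal direction unless the effect fails to respond or both priors admit infinitely many independent shifts. Being nonparametric is not itself an obstacle, as Propositions 3.6 and 3.7 show. This bears on the choice of priors in Bayesian causal discovery.

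The statements hold almost surely under the prior and give no rate of convergence. Rigidity is sufficient, and we do not claim that it is necessary. Unbounded variables and hidden variables are not covered. For more than two variables, we do not know whether rigidity at a single target identifies its parents. That would be the full analogue of the local theorem of [19].

## A Proofs

For fixed $c$, let $p_{a,b}$ be the density with potentials $a,b$. Write $K_bf=\mathbb E[f(Y)\mid X=\cdot\,]$ and $L_af=\mathbb E[f(X)\mid Y=\cdot\,]$. Each operator depends only on the indicated potential. Under $p_{a,b}$ we have $\operatorname{Cov}(f,K_bL_af)=\operatorname{Var}(L_af)$. Hence, for any $a,b$ and continuous $f$,
$$K_bL_af\text{ constant}\quad\Longrightarrow\quad L_af\text{ constant}. \tag{3}$$

### A.1 Proof of Theorem 3.1

Let $\Xi$ be the convex set of pairs $\xi=(a,b)$ allowed in the theorem. Constants $C$ and $\kappa>0$ depend only on $c$ and $M$. On $\Xi$ we have $\kappa\le p_{a,b}\le1/\kappa$. Let $\|\cdot\|$ be the $L^2$ norm on pairs of functions, and let $J$ map each component $f$ to $\int_0^\cdot f$. The operator $J$ is Hilbert–Schmidt. Put
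$$T_1=(a,b),\quad T_2=(A,b),\quad T_3=(a,B),\quad T_4=(A,B).$$

**Step 1: the four maps induce nearly the same distances.** For $\xi,\xi'\in\Xi$, write $\Delta=\xi'-\xi$ and $\Delta_i=T_i(\xi')-T_i(\xi)$. Let $D_i$ be the derivative of $T_i-\mathrm{id}$ at $\xi$.

The first two derivatives of $h$ in direction $v$ are $(K_bv)^\circ$ and $\operatorname{Var}(v(Y)\mid X=\cdot)^\circ$, and similarly for $g$. Both conditional densities and their derivatives $\partial_x,\partial_y,\partial_x\partial_y$ are uniformly bounded on $\Xi$. The primitive of a centered function vanishes at $0$ and $1$. Integration by parts and Taylor's formula therefore give, for centered pairs $\zeta$,
$$\|D_i\zeta\|_{C^1}\le C\|J\zeta\|,\qquad \|\Delta_i-\Delta-D_i\Delta\|_{C^1}\le C\|\Delta\|^2. \tag{4}$$

We also have
$$\|\zeta+D_i\zeta\|\ge\|\zeta\|/C,\qquad \|\Delta\|/C\le\|\Delta_i\|\le C\|\Delta\|. \tag{5}$$
The upper bound follows from (4). For $i\le3$ the lower bounds follow from the triangular form of (1). For $i=4$ and $\zeta=(u,v)$, use
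$$\operatorname{Cov}(u,u+K_bv)+\operatorname{Cov}(v,v+L_au)=\operatorname{Var}\big(u(X)+v(Y)\big)\ge\kappa\|\zeta\|^2$$
and Cauchy–Schwarz. Integrating the same variance bound along the segment from $\xi$ to $\xi'$ gives
$$\big\langle(p'_X-p_X,\;p'_Y-p_Y),\Delta\big\rangle\ge\kappa\|\Delta\|^2,$$
where $p'$ is the density for $\xi'$. The marginal densities are $L^2$-Lipschitz functions of the uniformly bounded $(A,B)$, so (5) follows.

Put $R=\Delta_i-\Delta$. By (4), $\|R\|_{C^1}\le C(\|J\Delta\|+\|\Delta\|^2)$. Integration by parts gives $|\langle\Delta,R\rangle|\le C\|J\Delta\|\|R\|_{C^1}$. Hence
$$\big|\|\Delta_i\|^2-\|\Delta\|^2\big|\le C\big(\|J\Delta\|^2+\|\Delta\|^4\big).$$
Since $D_j$ commutes with $\mathrm{id}+D_j$, (4) and (5) give
$$\|D_j\Delta\|\le C\|D_j(\Delta+D_j\Delta)\|\le C\big(\|J\Delta_j\|+\|\Delta\|^2\big).$$
By (4), the same bound then holds for $\|J\Delta\|$. Thus there is a constant $C_0$ such that, for all $i,j$,
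$$\|\Delta_i\|^2\le\|\Delta_j\|^2+C_0\|J\Delta_j\|^2+C\|\Delta\|^4. \tag{6}$$

**Step 2: Gaussian channels.** For a bounded random element $T$ of a separable Hilbert space, let
$$F_s(T)=I(T;\sqrt s\,T+W).$$
Here $W$ is independent of $T$ and has i.i.d. standard normal coordinates in an orthonormal basis. We have $F_s(T)\le s\,\mathbb E\|T\|^2/2$. If $Z,Z'$ are the outputs for $T,T'$ with independent noises, the chain rule gives
$$F_s(T)+F_s(T')-F_s(T,T')=I(Z;Z')\longrightarrow I(T;T')\quad\text{as }s\to\infty. \tag{7}$$
The limit follows from data processing and from weak lower semicontinuity of relative entropy [6], since $Z/\sqrt s\to T$ and $Z'/\sqrt s\to T'$ coordinatewise.

Apply (7) to the four pairs. The terms $F_s(a),F_s(b),F_s(A),F_s(B)$ occur once in each of the two sums in the theorem. It therefore suffices to prove
$$F_s(T_i)\le F_s(T_j)+C\qquad\text{for all }i,j\text{ and }s\ge1. \tag{8}$$

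We may assume that $\xi$ has finite support. Indeed, suppose $\|T-T'\|\le\varepsilon<1$. Splitting the noise into fractions $1-\varepsilon$ and $\varepsilon$ gives
$$F_s(T)\le F_{s/(1-\varepsilon)}(T')+F_{s/\varepsilon}(T-T')\le F_s(T')+\frac{s\varepsilon\,\mathbb E\|T'\|^2}{2(1-\varepsilon)}+\frac{s\varepsilon}2 .$$
So, for fixed $s$, both sides of (8) converge under finer and finer quantization of the totally bounded set $\Xi$.

**Step 3: observing a primitive adds bounded information.** Let $\widetilde T_j=(T_j,\sqrt{C_0}JT_j)$, with outputs $Z,Z'$ and noises $W,W'$. As $J$ is Hilbert–Schmidt, $JW$ is well defined, and
$$N:=Z'-\sqrt{C_0}JZ=W'-\sqrt{C_0}JW .$$
Therefore
$$F_s(\widetilde T_j)-F_s(T_j)=I(\xi;N\mid Z)\le I(\xi,W;N)=I(W;N)\le\tfrac12C_0\|J\|_{\mathrm{HS}}^2. \tag{9}$$

**Step 4: interpolation.** We use Gaussian interpolation in the style of [7]. Without the last term in (6), the comparison below would be the entropic Kneser–Poulsen inequality of [1].

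For $t\in[0,1]$, let $T^t=(\sqrt t\,T_i,\sqrt{1-t}\,\widetilde T_j)$. Let $\xi'$ be a conditionally independent draw from the posterior of $\xi$ given the output for $T^t$. The I-MMSE identity [10] states that the derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error. Apply it to each block conditionally on the output of the other. That error is half the mean squared distance between two posterior draws, so by (6),
$$\frac{d}{dt}F_s(T^t)=\frac s4\,\mathbb E\big[\|\Delta_i\|^2-\|\Delta_j\|^2-C_0\|J\Delta_j\|^2\big]\le Cs\,\mathbb E\|\xi'-\xi\|^4. \tag{10}$$

**Step 5: the error term.** By (5), $T^t$ is bi-Lipschitz uniformly in $t$. A bounded set of uniformly Lipschitz functions on $[0,1]$ has an $\varepsilon$-net of size $e^{C/\varepsilon}$ [15]. Take such a net in $T^t(\Xi)$ with $\varepsilon=s^{-1/3}$, and let $T^t(\hat\xi)$ maximize the likelihood over it.

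Condition on $\xi$, and let $\tau_0$ be a net point within $\varepsilon$ of $T^t(\xi)$. A net point $\tau$ at distance $r\ge2\varepsilon$ from $T^t(\xi)$ can be preferred to $\tau_0$ only if $\langle W,\tau-\tau_0\rangle\ge3\sqrt s\,r^2/8$. Since $\|\tau-\tau_0\|\le3r/2$, this has probability at most $e^{-sr^2/32}$. A union bound, with $1/\varepsilon=s\varepsilon^2$, gives
$$\mathbb P\big(\|T^t(\hat\xi)-T^t(\xi)\|\ge r\big)\le\exp(Cs\varepsilon^2-sr^2/32),\qquad r\ge2\varepsilon .$$
Hence $\mathbb E\|\hat\xi-\xi\|^4\le Cs^{-4/3}$. The pairs $(\xi,\hat\xi)$ and $(\xi',\hat\xi)$ have the same law, so also $\mathbb E\|\xi'-\xi\|^4\le Cs^{-4/3}$.

Integrating (10) over $t$ and adding (9) proves (8). ∎

### A.2 Proof of Theorem 3.2

Two random elements are quasi-independent if and only if the conditional law of the first given the second is almost surely a part of its marginal law. Consequently, $A$ is quasi-independent of $(b,c)$ if and only if it is quasi-independent of $c$ and, given $c$, of $b$. The same rule applies to the other statements in the theorem.

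Both (i) and (ii) thus require each of $A$ and $B$ to be quasi-independent of $c$. It remains to show, for fixed $c$, that the pairs $(A,b)$ and $(a,B)$ are both quasi-independent if and only if $(a,b)$ and $(A,B)$ both are.

Suppose that two pairs on one side of this equivalence are quasi-independent. Let $\Omega_N$ be the event that $\|a'\|_\infty$, $\|b'\|_\infty$ and the densities of these two pairs, relative to the products of their marginals, are all at most $N$. Conditionally on $\Omega_N$, both pairs have bounded density with respect to a product law, and so have finite mutual information. By Theorem 3.1, the other two pairs have finite mutual information conditionally on $\Omega_N$. Since $\mathbb P(\Omega_N)\to1$, the unconditional law is a part of a countable mixture of these conditional laws. The other two pairs are therefore quasi-independent.

For the last claim, a common part of modular priors in the two directions satisfies (i). Conversely, a part satisfying (i) is also a part of the product of its laws of $B$ and $(a,c)$. That product is a modular prior on $Y\to X$. ∎

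### A.3 Proof of Lemma 3.3

Say that a law $\lambda$ on $E$ *absorbs* $(u_n)$ if $u_n\to0$ in $E$ and $\|\lambda\oplus u_n-\lambda\|_{\mathrm{TV}}\to0$.

In Steps 1–3, condition on a typical $c$. By Theorem 3.2, all four pairs are quasi-independent, and by hypothesis $g(a)$ has no atoms. These properties pass to parts.

**Step 1: $h(b)$ has no atoms.** Otherwise, pass to a part on which $h(b)$ is constant. Since $a$ and $B$ are quasi-independent, $g(a)$ has no atoms given $B$. So there are two points $(a,b)$ and $(a',b')$ with the same $B$, with $h(b)=h(b')$, and with $v:=g(a')-g(a)\ne0$.

By (1), $b=b'+v$. Thus $h(b)=h(b')$ says that $K_{b'}e^v$ is constant. But $e^v$ is a multiple of $L_ae^{a'-a}$. By (3), $v$ is constant, and being centered it is zero. This is a contradiction.

The hypotheses are now symmetric in $X$ and $Y$, so it suffices to prove the claim for $a$.

**Step 2: producing shifts.** Let $\alpha_b$ be the conditional law of $a$ given $b$. Then $\alpha_b\oplus h(b)$ is the conditional law of $A$. Almost surely, these two laws have densities with respect to the marginal laws of $a$ and $A$. Hence
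$$b\mapsto\big(b,\ \alpha_b,\ \alpha_b\oplus h(b)\big)$$
is a measurable map into a separable metric space $E\times L^1\times L^1$.

For almost every $b_0$, the set $N_\delta$ of those $b$ whose image is within $\delta$ of the image of $b_0$ therefore has positive probability for every $\delta>0$. Choose any $b_n\in N_{1/n}$. By the triangle inequality and continuity of $h$,
$$\alpha_{b_0}\text{ absorbs }u_n:=h(b_n)-h(b_0). \tag{11}$$

**Step 3: $\mathbb P(h(b)\in U)=0$ for every finite-dimensional subspace $U\subset E$.** Otherwise, pass to a part on which $h(b)\in U$ almost surely, and apply Step 2 to it. By Step 1, we can arrange that $0\ne u_n\in U$. Put $\varepsilon_n=\|u_n\|$. Along a subsequence, $u_n/\varepsilon_n\to u\in U\setminus\{0\}$.

*(a) Shifts of $b$.* Let $\beta_a$ be the conditional law of $b$ given $a$. As in Step 2, $\Theta(a)=(\beta_a,\beta_a\oplus g(a))$ is defined almost everywhere as a measurable map into a separable space $L^1\times L^1$. By Lusin's theorem, it is uniformly continuous on compact sets of $\alpha_{b_0}$-probability arbitrarily close to one. With (11), this gives $\Theta(a+u_n)\to\Theta(a)$ in $\alpha_{b_0}$-probability.

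Along a subsequence the convergence is almost sure. Fix a point $a_0$ where it holds and where $\beta_{a_0}\{b:h(b)\in U\}=1$. Then $\beta_{a_0}$ absorbs $v_n:=g(a_0+u_n)-g(a_0)$. Moreover,
$$v_n/\varepsilon_n\to w:=(L_{a_0}u)^\circ\quad\text{uniformly}.$$

*(b) A line on which $h$ stays in $U$.* Pass to a subsequence along which $\delta_n=\|\beta_{a_0}\oplus v_n-\beta_{a_0}\|_{\mathrm{TV}}$ is summable. For each integer $j\ge0$,
$$\beta_{a_0}\{b:h(b+jv_n)\notin U\}\le j\delta_n .$$
By Borel–Cantelli, there is a $b$ such that, for each $j$, we have $h(b+jv_n)\in U$ for all large $n$.

Let $\ell$ be a continuous linear functional on $C[0,1]$ that vanishes on $U$. The functions $f_n(\tau)=\ell\,h(b+\tau v_n/\varepsilon_n)$ converge locally uniformly, with all derivatives, to the real analytic function $f(\tau)=\ell\,h(b+\tau w)$. For each $j$ and large $n$, $f_n$ vanishes at $0,\varepsilon_n,\dots,j\varepsilon_n$. Rolle's theorem gives $f^{(j)}(0)=0$ for all $j$. Hence $h(b+\tau w)\in U$ for all real $\tau$.

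*(c) $K_bw$ is constant.* Put $\Phi_x(z)=(K_be^{zw})(x)$, an entire function of $z$ of order at most one. For real $\tau$, the function $x\mapsto\log\Phi_x(\tau)$ lies in the finite-dimensional space $U+\mathbb R$. Choose points $x_i$ and continuous functions $e_i$ such that $\phi=\sum_i\phi(x_i)e_i$ for every $\phi$ in that space. Then
$$\Phi_x'/\Phi_x=\sum_ie_i(x)\,\Phi_{x_i}'/\Phi_{x_i}$$
on $\mathbb R$, and hence as meromorphic functions.

Taking residues shows that the multiplicity of any $z$ as a zero of $\Phi_x$ is continuous in $x$. It is an integer, so it is constant on $[0,1]$. By Hadamard's factorization theorem, $\Phi_x(z)=e^{t(x)z}\Phi_0(z)$ with real $t(x)$. The conditional laws of $w(Y)$ given $X=x$ are thus translates of each other. They all have the compact support $w([0,1])$, so they are equal, and $K_bw$ is constant.

*(d) Contradiction.* By (3), $L_{a_0}u$ is constant. By (11), $e^{u_n}$ is a multiple of $K_{b_0}e^{b_n-b_0}$. Under $p_{a_0,b_0}$, the covariance $\operatorname{Cov}(e^{u_n},u)$ is therefore a multiple of $\operatorname{Cov}(e^{b_n-b_0},L_{a_0}u)=0$. Since $(e^{u_n}-1)/\varepsilon_n\to u$, we obtain $\operatorname{Var}(u)=0$. This contradicts $u\in E\setminus\{0\}$.

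**Step 4: conclusion.** By Step 3, we can choose $b_n\in N_{1/n}$ with $h(b_n)$ outside the span of $h(b_0),\dots,h(b_{n-1})$. The $u_n$ in (11) are then linearly independent. They are absorbed by $\lambda_0=\alpha_{b_0}\oplus h(b_0)$, the conditional law of $A$ given $(b_0,c)$. By (i), for typical $(b_0,c)$ this is a part of the unconditional law $\lambda$ of $A$.

Let $m'$ be $m$ conditioned on $(d\lambda_0/d\lambda)(A)>0$. In the coordinates $(A,b,c)$, it has a density with respect to $Q=\lambda_0\otimes\mathrm{law}(b,c)$. For bounded Lipschitz $\psi$, translating $A$ by $u_n$ moves the measure $\psi Q$ in total variation by at most
$$\|\psi\|_\infty\|\lambda_0\oplus u_n-\lambda_0\|_{\mathrm{TV}}+\mathrm{Lip}(\psi)\|u_n\|_{C^2}\to0 .$$
Such $\psi$ are dense in $L^1(Q)$, so the translates of $m'$ converge to $m'$. With $(b,c)$ fixed, translating $A$ is the same as translating $a$. ∎

### A.4 Proof of Theorem 3.5

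The reduction to a pair follows the idea of [18]. Suppose $\Pi\not\perp\Pi'$. Then some density factorizes over both graphs with mechanisms that depend on all their parents.

If a node is a sink in both graphs, each of its two mechanisms is its conditional density given all other variables. Its two parent sets therefore agree. Delete common sinks for as long as possible. Since $G\ne G'$, a nonempty set of nodes remains, and it is ancestral in both graphs. Restrict to this set.

Let $Y$ be a sink of $G$. It has a child $Z$ in $G'$. Fix a topological order of $G'$, and let $X$ be the last element of $\mathrm{PA}_G(Y)\cup\{Y\}$ in this order.

Suppose $X=Y$. The predecessors of $Z$ other than $Y$ then include $\mathrm{PA}_G(Y)$, so $Y$ and $Z$ are independent given them. The mechanism of $Z$ in $G'$ would not depend on $Y$, which is impossible. Hence $X\in\mathrm{PA}_G(Y)$ and $Y$ precedes $X$.

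Let $S$ consist of the predecessors of $X$ other than $Y$. It contains $\mathrm{PA}_G(Y)\setminus\{X\}$ and no descendant of $Y$ in $G$. Fix a value $z$, and consider the positive $C^2$ random density $p(x,y\mid S=z)$.

- Under $\Pi$, the factor $p(y\mid x,z)$ is determined by $k_Y$, and $p(x\mid z)$ by the other mechanisms.
- Under $\Pi'$, the factor $p(x\mid y,z)$ is determined by the mechanism of $X$, and $p(y\mid z)$ by the other mechanisms.

The two laws of this density are thus modular priors on $X\to Y$ and $Y\to X$. As images of $\Pi$ and $\Pi'$ under the same map, they have a common part. The first satisfies Assumption 1, and its conditional densities are rigid. This contradicts Theorem 3.4. ∎

### A.5 Proofs of Propositions 3.6 and 3.7

We use a standard fact about analytic functionals.

**(F)** *Let $m$ be a centered Gaussian element with full support in a separable Banach space. Let $\eta$ be independent of $m$, with a density on $(0,1)$. Let $\Psi(\eta,m)$ be continuous, and real analytic whenever $m$ is restricted to a finite-dimensional affine subspace. If $\mathbb P(\Psi=0)>0$, then $\Psi\equiv0$.*

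To see this, write $m=\sum_i\zeta_ie_i$ with i.i.d. normal $\zeta_i$ and with $e_i$ of dense span [2]. Condition on $(\zeta_i)_{i>N}$. A nonzero analytic function has a Lebesgue-null zero set. So, for almost every point $(\eta,m)$ of $\{\Psi=0\}$, the function $\Psi$ vanishes on $(0,1)\times(m+\operatorname{span}\{e_1,\dots,e_N\})$. Choose a point where this holds for all $N$, and use continuity.

**Proof of Proposition 3.6(a).** For fixed $w$, the sum in (2) extends to an entire function $f$ with $|f(z)|\le\exp((\operatorname{Im}z)^2/(2\sigma^2))$. For fixed $z\in\mathbb C$, we can write $f(z)=\eta_1e+(1-\eta_1)R$, where $e\ne0$ and $\eta_1$ is independent of $(e,R)$. Hence $\mathbb P(f(z)=0)=0$.

Let $u$ be an admissible shift of the prior $\lambda$. Then $\lambda$ has a part $\lambda'$ such that $\lambda'\oplus u$ is also a part of $\lambda$. For $\lambda'$-almost every $f$, both $f$ and $fe^u$ extend to entire functions of order at most two. So $e^u$ extends to a nonrandom meromorphic function.

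A pole of this function would be an almost sure zero under $\lambda'$. A zero of it would be an almost sure zero under $\lambda'\oplus u$. Both are impossible, so $f$ and $fe^u$ have the same zeros. By Hadamard's theorem, $u$ is a polynomial of degree at most two. ∎

**Proof of Proposition 3.6(b) and (c).** Condition on all ingredients of (2) except $(\eta_1,m_1)$. Any linear functional of $k$ that is continuous in the supremum norm then satisfies the regularity conditions of (F). If it vanishes with positive probability, it vanishes identically. Letting $\eta_1\to1$, it vanishes on every mechanism $w\mapsto\mathcal N_{m(w)}$ with $m\in C^2$. Here $\mathcal N_\theta$ is the law $\mathcal N(\theta,\sigma^2)$ conditioned on $[0,1]$.

Take $X,Y,S,z$ as in Assumption 1, and put $\varphi(x)=k_Y(y_0\mid x,z)$. In case (b), fix $y_0$ and apply the preceding paragraph to the functional $\varphi(1)-\varphi(0)$. It shows that $\varphi$ is almost surely nonconstant. In case (c), this holds for some $y_0$ by hypothesis. From now on, condition on $k_Y$.

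If $p(\cdot\mid z)$ has an atom, then $p(y_0\mid z)=t$ with positive probability for some $t$. This equation reads
$$\iint(\varphi(x)-t)\,r(x,w)\,k_X(x\mid w)\,dx\,dw=0 .$$
Here $w$ ranges over the values of the parents of $X$ outside $S$; the $w$-integral is absent if there are none. The function $r$ is positive, continuous and determined by the other mechanisms. Condition on these as well. By the first paragraph,
$$\int\psi(w,m(w))\,dw=0\ \text{ for all }m\in C^2,\qquad\text{where }\psi(w,\theta)=\int(\varphi-t)\,r(\cdot,w)\,d\mathcal N_\theta .$$

Differentiating at constant functions $m$ gives $\partial_\theta\psi\equiv0$. By uniqueness of Laplace transforms, $(\varphi(x)-t)\,r(x,w)$ equals a function $\chi(w)$ that does not depend on $x$, and $\int\chi=0$. If $\varphi-t$ has a zero, then $\chi\equiv0$ and $\varphi\equiv t$. If it has none, then $\chi$ has a strict constant sign. Both cases are contradictions. ∎

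**Proof of Proposition 3.7.** Modularity holds by construction. Since $c$ is smooth, so are $h(b)$ and $g(a)$. Under $\Pi$, the conditional law of $a$ given $(b,c)$ is $\gamma\oplus(-h(b))$. By the Cameron–Martin theorem [2], it is equivalent to $\gamma$. So the law of $(a,b,c)$ under $\Pi$ is equivalent to $\gamma\otimes\gamma\otimes\rho$. The same holds under $\Pi'$.

Since $c\ne0$, the function $\varphi=k_Y(y_0\mid\cdot)$ is nonconstant for some $y_0$. For each $t$, the analytic functional $A\mapsto\int(\varphi-t)e^A$ is then not identically zero. The measure $\gamma$ has full support, so (F) shows that $p_Y(y_0)$ has no atoms given $k_Y$. This is Assumption 1 for $\Pi$, and the argument for $\Pi'$ is symmetric. ∎
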